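# Periodic hybrid splitting without correction or repetition: at most four blocks in Hilbert space

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid splitting method minimizes the augmented Lagrangian over some blocks in parallel and over others in alternation, and it may update the multiplier in between. We ask whether a suitable arrangement of these operations can make a correction step unnecessary. We consider methods that run a fixed finite cycle of exact block minimizations, with no proximal terms. Each step of the cycle has its own group of blocks, positive penalty and real multiplier step. We assume that the method has no repetition, which roughly means that no minimization is bound to return a point computed earlier. Such a method can be convergent on all $m$-block convex problems in Hilbert spaces if and only if $m\le4$. With nonnegative multiplier steps the limit is $m\le2$. The assumption on repetition is not needed when the penalty is constant and the steps are nonnegative, or when the method must tolerate summable subproblem errors. The counterexamples may be infinite-dimensional.

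**Keywords:** augmented Lagrangian method; hybrid splitting; alternating direction method of multipliers; correction step; nonconvergence

## 1 Introduction

This paper concerns the separable convex program

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ :\ \sum_{i=1}^mA_ix_i=b\Big\},\tag{1.1}$$

where the $\theta_i$ are closed proper convex functions on real Hilbert spaces and the $A_i$ are bounded linear operators. With $r=\sum_iA_ix_i-b$, its augmented Lagrangian is

$$\mathcal L_\beta(x,\lambda)=\sum_i\theta_i(x_i)-\langle\lambda,r\rangle+\frac\beta2\|r\|^2.\tag{1.2}$$

For $m=2$, the alternating direction method of multipliers (ADMM) solves (1.1) [1, 2]. For more blocks, both its direct extension [3] and the parallel splitting of (1.2) [4] can diverge. This has prompted hybrids of the two. Zeng, Peng and Yang [5] treat a smoothing Tikhonov problem by minimizing over two blocks in parallel and then over a third, with a multiplier update after each stage. They use the result only as a predictor for a correction step. Correction steps [6], proximal terms and extrapolation [7, 8], and randomization [9] are the usual remedies for general convex problems.

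One may hope that a better hybrid needs none of these remedies. Forward and backward sweeps converge for certain problems in which the twice-updated blocks have linear objectives [10, 11]. For two blocks, intermediate multiplier steps are admissible, even negative ones [12]. The negative results known to us each concern one update order: [3, 4], the multi-block Peaceman–Rachford scheme [13], and the recent examples with an identity block and small multiplier steps [14]. The impossibility theorems of Ryu [15] and of Malitsky and Tam [16] cover whole classes, but they bound the memory of methods that evaluate each resolvent once per iteration. They do not exclude methods that store all the blocks.

We treat all periodic arrangements at once. The cycle may have any length, blocks may be revisited or grouped, the penalty may change from step to step, and the multiplier steps may have either sign. Convergence means boundedness and vanishing residuals on every problem (1.1) with a saddle point and solvable subproblems. For methods without repetition (Definition 2.2) we prove the following.

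* With nonnegative multiplier steps, no method is convergent for $m\ge3$. For a constant penalty this holds without the assumption on repetition.
* With arbitrary multiplier steps, no method is convergent for $m\ge5$.
* An explicit method is convergent for $m=4$.

Quadratic examples alone do not suffice for our argument, which rests on a nonlinear effect. If a small oscillation of one block makes the other blocks drift, then a suitable convex function on $\ell^2$ sustains the oscillation until the iterates become unbounded. A convergent method must therefore satisfy a rigid system of identities, and we show that this system has no solution. We build the convex functions by interpolation, as in performance estimation [17]. One of the identities is a symmetry condition, related to the one that Xu [8] imposes as a sufficient condition on his mixing matrix.

Section 2 defines the methods, and Section 3 proves the negative results. Section 4 gives the four-block method and two illustrations. Section 5 lists what remains open.

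## 2 The general hybrid splitting method

**Algorithm 2.1** Fix nonempty sets $S_t\subset\{1,\dots,m\}$, penalties $\beta_t>0$ and multiplier steps $\tau_t\in\mathbb R$, all periodic in $t$ with period $N$. Every block belongs to some $S_t$. Step $t=1,2,\dots$ has two parts.

S1. For each $i\in S_t$, in parallel, let $x_i^t$ minimize $\mathcal L_{\beta_t}(x_1^{t-1},\dots,x_i,\dots,x_m^{t-1},\lambda^{t-1})$ over $x_i$. For $i\notin S_t$ put $x_i^t=x_i^{t-1}$.

S2. Put $\lambda^t=\lambda^{t-1}-\tau_tr^t$, where $r^t=\sum_iA_ix_i^t-b$.

**Definition 2.1** The method is *convergent* if the following holds for every problem (1.1) with a saddle point and solvable subproblems, and for every starting point: the sequences $A_ix_i^t$ and $\lambda^t$ are bounded, $r^t\to0$, and $A_i(x_i^t-x_i^{t-1})\to0$.

Our counterexamples have $A_i=I$ and $b=0$, and we assume this until Section 4. The following notation is used throughout.

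A *path* is a sequence $(x^t,\lambda^t)$ that satisfies S2 and has $x_i^t=x_i^{t-1}$ for $i\notin S_t$. An *update* is a pair $a=(t,i)$ with $i\in S_t$. We write $t_a=t$ and

$$x_a=x_i^t,\qquad d_a=x_i^t-x_i^{t-1},\qquad g_a=\lambda^{t-1}-\beta_t(r^{t-1}+d_a).\tag{2.1}$$

A path is a run of the method exactly when $g_a\in\partial\theta_i(x_a)$ for all updates. Cycle $k$ consists of the steps $kN+1,\dots,(k+1)N$, and $k_a$ is the cycle of $a$. A path may begin at any cycle, or be defined for all integers $t$. Put

$$s_1=0,\quad s_{t+1}=s_t+\tau_t,\quad y_t=s_t+\beta_t,\quad T=\tau_1+\dots+\tau_N,$$

and write $s_a,y_a$ for the values at $t_a$. For $u\le t_a$, summing S2 gives

$$g_a=\lambda^{u-1}-(y_a-s_u)r^{u-1}-\sum_{c:\ u\le t_c<t_a}(y_a-s_c)d_c-\beta_{t_a}d_a.\tag{2.2}$$

**Definition 2.2** A *repetition* is an equivalence relation $\approx$ on the updates, other than equality, with three properties:

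* it relates only updates of the same block;
* it is invariant under $t\mapsto t+N$;
* on every real path for which $x_a$ is constant on the classes, $g_a$ is also constant on the classes.

A repetition thus describes minimizations that merely recompute an earlier point.

**Remark 2.1** Taking $x$ constant in (2.2) shows that $a\approx a'$ forces $y_a=y_{a'}$. So there is no repetition if different updates of each block have different values of $y$. This is the case if $T\ne0$ and each block is updated once per cycle.

**Remark 2.2** Suppose that $\beta_t=\beta$, $\tau_t\ge0$ and $T>0$. If $S_{t-1}=\{i\}$, $\tau_{t-1}=0$ and $i\in S_t$, then the update $(t,i)$ does nothing and can be deleted. After all such deletions there is no repetition.

To see this, let $a=(u,i)\approx a'=(t,i)$ with $u<t$. Then $s_u=s_t$, and we may take $t$ minimal among related pairs with this value of $s$. We have

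$$g_a-g_{a'}=\beta\Big(x_{a'}-x_a+\sum_{j\ne i}(x_j^{t-1}-x_j^{u-1})\Big).$$

Suppose that some $j\neq i$ is updated in $[u,t)$. Taking for $x$ the indicator of a class shows that the two updates supplying $x_j^{u-1}$ and $x_j^{t-1}$ are related. This contradicts minimality. Hence $S_{t-1}=\{i\}$ and $\tau_{t-1}=0$, so $a'$ would have been deleted.

## 3 The nonconvergence

In this section the method is assumed to be convergent and $m\ge3$. From Lemma 3.3 on, it is also assumed to have no repetition. We derive necessary conditions and then show that they conflict.

Let $\mathbf 1$ be the vector of ones in $\mathbb R^m$ and $Z=\mathbf 1^\perp$. We write $w\equiv w'$ if $w-w'\in\mathbb R\mathbf 1$.

**Lemma 3.1**

*(a) $T>0$.*

*(b) For every nonempty set $J$ of blocks, some step has $|S_t\cap J|=1$.*

*(c) On real paths with $g=0$, the pair $(r^t,\lambda^t)$ tends to zero exponentially. On real paths with $g_a=x_a$, so does $(x^t,\lambda^t)$.*

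*Proof* (a) Let $\theta_1$ be the indicator function of $[0,1]$ and the other $\theta_i$ that of $\{0\}$. If $T\le0$ and $\lambda^0$ is large, the path with $x_1^t=1$ has $g_a\ge0$ for all $a$. It is then a run with $r^t=1$.

(b) Let $\theta_i=0$ on $\mathbb R$ for $i\in J$, and fix the other blocks at zero by indicator functions. With $j_t=|S_t\cap J|$ we have

$$r^t=(1-j_t)r^{t-1}+j_t\lambda^{t-1}/\beta_t.$$

Convergence and (2.1) give $(r^t,\lambda^t)\to0$. So the linear map that a cycle induces on $(r,\lambda)$ has spectral radius less than one. Its determinant is the integer $\prod_{t=1}^N(1-j_t)$, which must therefore vanish.

(c) The first claim is the case $J=\{1,\dots,m\}$ above. For the second, take $\theta_i(x)=x^2/2$. Convergence gives $x_i^t-\lambda^t\to0$ and $r^t\to0$. Hence all runs of this linear iteration tend to zero, and they do so exponentially. □

Let $V$ be the set of updates in cycle $0$, and $V_i$ the set of those of block $i$. Prescribe $g\in\mathbb R^V$ and extend it periodically. By (2.1) and Lemma 3.1(c), there is exactly one periodic solution $(r,\lambda)$. The corresponding paths satisfy $x^{t+N}=x^t+v(g)$, where the *drift* $v(g)\in Z$ is linear in $g$.

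Define the matrix $C$ by $v(g)=-C\ell$ when $g_a=\ell_i$ on each $V_i$. Then $C\mathbf 1=0$.

**Lemma 3.2** *$C$ is symmetric, and positive definite on $Z$.*

*Proof* Let $\ell\in\mathbb C^m$ and $\varepsilon,\delta>0$. On $\mathbb C^2=\mathbb R^4$ take

$$\theta_i(\xi,\eta)=\frac{|\eta-\varepsilon\bar\ell_i\xi|^2}{2\varepsilon\delta}.\tag{3.1}$$

The gradient is $(-\varepsilon\ell_iq,\,q)$, where $q=(\eta-\varepsilon\bar\ell_i\xi)/(\varepsilon\delta)$. The origin is a saddle point. We seek a run that is multiplied by $\zeta=1+\varepsilon\sigma$ in each cycle, and in which the second component of $\lambda^0$ is $1$. The unknowns are $\sigma$ and $\xi_a,q_a$ for $a\in V$.

Consider the first component. For $\zeta$ near $1$ and prescribed $g$, Lemma 3.1(c) gives a unique solution $(r,\lambda)$ that is multiplied by $\zeta$ in each cycle. Let $v_i(\zeta;g)$ be the sum of the increments of block $i$ in cycle $0$, and $W_a(\zeta;g)$ their sum up to and including $a$. We must have $x_i^0=v_i/(\zeta-1)$, and these numbers do add up to $r^0$.

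In the second component $\eta_a=\varepsilon h_a$, where $h_a=\bar\ell_i\xi_a+\delta q_a$. These values determine the residuals $\varepsilon r^t(\zeta;h)$, and then $q_a$ through (2.2). The equations to be solved are therefore

$$\xi_a=-\sigma^{-1}v_i(\zeta;\ell q)-\varepsilon W_a(\zeta;\ell q),\qquad q_a=1+\varepsilon E_a(\zeta;h),\qquad\sigma=-\sum_{t=1}^N\tau_tr^t(\zeta;h).$$

Here $(\ell q)_a=\ell_iq_a$, and the functions $v_i,W_a,E_a,r^t$ are analytic in $\zeta$ and linear in their second argument. At $\varepsilon=0$ the equations become

$$q_a=1,\qquad\xi_a=(C\ell)_i/\sigma,\qquad\sigma^2+mT\delta\sigma+T\ell^*C\ell=0.\tag{3.2}$$

If $\ell^*C\ell\ne0$, both roots are simple and nonzero at $\delta=0$. The implicit function theorem continues each of them to a solution that is analytic in $(\varepsilon,\delta)$.

If $\ell^*C\ell\notin[0,\infty)$, one root has positive real part. Then $|\zeta|>1$ for small $\varepsilon,\delta$, and the run is unbounded. Hence $\ell^*C\ell\ge0$ for all complex $\ell$, so $C$ is symmetric and positive semidefinite.

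Finally, let $C\ell=0$ with $\ell$ real. There is then a periodic path with $g_a=\ell_i$. For large $M$ it is a run for $\theta_i(x)=\ell_ix+\operatorname{dist}(x,[-M,M])^2$. Convergence forces $r^t=0$ and $d_a=0$, so all $\ell_i$ equal $\lambda^0$. □

A *valued path* is a path together with real numbers $f_a$. Adjoin to each block a formal update $*$ with $x_*=g_*=0$, $f_*=0$ and $k_*=\infty$. For two updates of the same block, define the *gap*

$$\Gamma(a,a')=f_{a'}-f_a-\langle g_a,x_{a'}-x_a\rangle.$$

Gaps add under orthogonal direct sums of paths. Scaling a path by $\alpha$ and its values by $\alpha^2$ scales the gaps by $\alpha^2$. Put

$$\kappa_k=k^{-1}(\log k)^{-2/3},\qquad\kappa_{aa'}=\kappa_{\min(k_a,k_{a'})}.$$

Estimates of gaps are required only for updates in sufficiently late cycles, since the early cycles can be discarded.

**Lemma 3.3** *A finite-dimensional valued path with bounded $g$ is bounded if $\Gamma(a,a')\ge-M\kappa_{aa'}^2$ for some $M$ and all $a,a'$.*

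*Proof* Write $a\sim a'$ if $a,a'$ are updates of the same block and $y_a=y_{a'}$. Since $T>0$, the classes have bounded length in time.

Call an $N$-invariant equivalence relation $\approx$ contained in $\sim$ *resolved* if there is a valued path in $\ell^2$ with bounded $g$ and nonnegative gaps such that $\Gamma(a,a')\ge c\kappa_{aa'}^2$ unless $a\approx a'$. Here $c>0$, and $*$ is related only to itself. We show that equality is resolved.

*Step 1: $\sim$ is resolved.* Use (3.1) with a real $\ell$ such that $T\ell^{\mathsf T}C\ell=1$. Take the root $\sigma=\mathrm i$ and put $\delta=D\varepsilon$. By (3.2), $\partial\sigma/\partial\delta=-mT/2$ at the origin. Together with (2.2) this gives

$$|\zeta|=1-\mu\varepsilon^2+O(\varepsilon^3),\qquad\arg\zeta=\varepsilon+O(\varepsilon^2),\qquad q_a=1+\mathrm i\varepsilon y_a/T+O(\varepsilon^2)\quad(a\in V),$$

where $\mu-mTD/2$ does not depend on $D$. Let $Y=1+\max_V|y_a|/T$ and fix $D$ so that $\mu\ge6Y$. With $f_a=\theta_i(x_a)$, the gaps are

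$$\Gamma(a,a')=\tfrac12D\varepsilon^2|q_a-q_{a'}|^2,\qquad q_*=0.$$

Let $\varepsilon$ be small, $k_a=k\le\varepsilon^{-2}$ and $k_{a'}=k+\Delta$ with $\Delta\ge0$. Then $|\zeta|^k\ge e^{-2\mu}$. If $\Delta<12Y$, then

$$q_{a'}-q_a=\zeta^k\big(\mathrm i\varepsilon(y_{a'}-y_a)/T+O(\varepsilon^2)\big).$$

For larger $\Delta$ we use $|q_{a'}-q_a|\ge|\zeta|^k(|\zeta^\Delta-1|-2Y\varepsilon)$.

* If $12Y\le\Delta\le1/\varepsilon$, then $\operatorname{Im}\zeta^\Delta\ge\Delta\varepsilon/4\ge3Y\varepsilon$.
* If $\Delta>1/\varepsilon$, then $1-|\zeta|^\Delta\ge\mu\varepsilon/2\ge3Y\varepsilon$.

Consequently $\Gamma(a,a')\ge c\varepsilon^4$ whenever $a\not\sim a'$ and $\min(k_a,k_{a'})\le\varepsilon^{-2}$. This includes pairs that contain $*$.

These runs are bounded uniformly in $\varepsilon$. Form their direct sum over $\varepsilon=2^{-j/2}$, for all large $j$, with the square-summable factors $j^{-2/3}$. The term with $j=\lceil\log_2\min(k_a,k_{a'})\rceil$ gives the required bound.

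*Step 2: equality is resolved.* Only finitely many $N$-invariant equivalence relations are contained in $\sim$. Let $\approx$ be a minimal resolved one, and suppose that it is not equality.

Since $\approx$ is not a repetition, some path has $x$ constant on the classes and $g_a\ne g_{a'}$ for some $a\approx a'$. By (2.2), this difference depends only on finitely many increments. So we may take $x$ to be the indicator of one class, repeated with a long period $pN$. Adding a constant to $x_1$ makes $\lambda$ periodic as well.

Let $U$ be the space of $pN$-periodic functions of the updates that are constant on classes. The $pN$-periodic paths with $x\in U$ form a space of dimension $\dim U$, because $\lambda^0$ is free and $x$ obeys one linear condition. By Lemma 3.1(c), each $e\in U$ determines exactly one $pN$-periodic path with $g=x+e$. If all these paths had $x\in U$, they would fill the space just described, and every path in it would have $g\in U$. We have seen that this is false. So some $e\in U$ gives a periodic solution $\bar x$ that is not in $U$.

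Put $\tilde e_a=\kappa_ke_a$, where $k$ is the cycle of the earliest member of the class of $a$. Take a path with $g_a=x_a+\tilde e_a$. Exponential stability and $\kappa_{k+1}/\kappa_k\to1$ give $x_a=\kappa_{k_a}(\bar x_a+o(1))$. With $f_a=x_a^2/2+\tilde e_ax_a$ we obtain

$$\Gamma(a,a')=\tfrac12(x_{a'}-x_a)^2+(\tilde e_{a'}-\tilde e_a)x_{a'}.$$

All these gaps are $O(\kappa_{aa'}^2)$. For $a\approx a'$ they are nonnegative, and they are at least $c\kappa_{aa'}^2$ if also $\bar x_a\ne\bar x_{a'}$.

Do the same for the $p$ shifts of $e$ by multiples of $N$. Add small multiples of these paths, as new coordinates, to the path that resolves $\approx$. The sum resolves a strictly smaller $N$-invariant relation, which contradicts minimality.

*Step 3.* Take the direct sum of the given path and a large multiple of a path that resolves equality. All its gaps are nonnegative. Define

$$\theta_i(x)=\sup_a\{f_a+\langle g_a,x-x_a\rangle\},\tag{3.3}$$

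where $a$ runs over $*$ and the updates of block $i$. Then $\theta_i(x_a)=f_a$ and $g_a\in\partial\theta_i(x_a)$. In particular $\theta_i$ is finite and Lipschitz, and the origin is a saddle point. The sum is a run on this problem, so it is bounded. □

The next lemma says that the drift depends on $g$ only through one weighted mean per block.

**Lemma 3.4** *There are weights $\omega_a\ge0$ with $\sum_{a\in V_i}\omega_a=1$ such that*

$$v(g)=-C\bar g,\qquad\bar g_i=\sum_{a\in V_i}\omega_ag_a.\tag{3.4}$$

*Proof* Fix $i$, and let $\gamma\in\mathbb R^V$ be supported on $V_i$. Start from zero and prescribe $g=\gamma$ in cycle $l$ only, with $g=0$ afterwards. By Lemma 3.1(c), $x^t$ tends exponentially to a limit. This limit is $v(\gamma)$, because the periodic solution is the sum of such responses. Hence the path with $g=\kappa_k\gamma$ in each cycle $k\ge3$, started from zero, satisfies

$$x^t=v(\gamma)\sum_{3\le l\le k}\kappa_l+O(\kappa_k)\qquad\text{in cycle }k.\tag{3.5}$$

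Suppose that $v_i(\gamma)=0$, and take $f=0$. The gaps of block $i$ are $O(\kappa_{aa'}^2)$, and those of the other blocks vanish. By Lemma 3.3 the path is bounded. Since $\sum\kappa_l=\infty$, we conclude that $v(\gamma)=0$.

Thus, for $\gamma$ supported on $V_i$, the number $v_i(\gamma)$ determines $v(\gamma)$. The indicator of $V_i$ has drift $-Ce_i$, and $C_{ii}>0$. This gives (3.4), with real weights of sum one.

Suppose that some weight in $V_i$ is negative. Then there is a $\gamma$, positive on $V_i$, with $v(\gamma)=0$. Add a constant vector $e_i-e_j$, $j\ne i$, to the path (3.5), and take $f=0$. In block $i$ we now have $\Gamma(a,*)=g_ax_a\ge c\kappa_{k_a}$. All other gaps are still $O(\kappa_{aa'}^2)$.

Take a second path, with $g=\nu_k=1/(k\log k)$ on block $i$ in cycle $k$ and $g=0$ elsewhere. Put

$$X_k=-C_{ii}\sum_{3\le l\le k}\nu_l,\qquad F_k=C_{ii}\sum_{l>k}\nu_l^2.$$

As in (3.5), $x_a=X_k+O(\nu_k)$ on block $i$, where $k=k_a$. Give block $i$ the values $f_a=F_k+\nu_k(x_a-X_k)$, and the other blocks the value zero. With $k'=k_{a'}$,

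$$\Gamma(a,a')=\big[F_{k'}-F_k-\nu_k(X_{k'}-X_k)\big]+(\nu_{k'}-\nu_k)(x_{a'}-X_{k'}).$$

The bracket is nonnegative because $\nu$ decreases, and the last term is $O(\kappa_{aa'}^2)$. Moreover,

$$\Gamma(*,a)=f_a\ge-O(\kappa_k^2),\qquad\Gamma(a,*)=\nu_kX_k-F_k=O(\nu_k\log\log k)=o(\kappa_k).$$

So the direct sum of the two paths satisfies the hypothesis of Lemma 3.3. But $X_k\to-\infty$, a contradiction. □

Let $K$ be the pseudoinverse of $C$, and put $P_j=Ke_j$. Let $\omega_u\in\mathbb R^m$ collect the weights of step $u$, with zeros outside $S_u$, extended periodically.

**Lemma 3.5** *There are affine maps $L_u:\mathbb R\to\mathbb R^m$, $u\in\mathbb Z$, such that $L_u(s)=L_{u-1}(s)+(s-y_u)\omega_u$ and*

$$L_u(s_u)\equiv P_j-\beta_u\omega_{u,j}e_j\quad(j\in S_u),\qquad L_{u-1}(s_u)=L_u(s_u)+\beta_u\omega_u.\tag{3.6}$$

*Their slopes satisfy $n_u=n_{u-1}+\omega_u$ and $n_{u+N}=n_u+\mathbf 1$.*

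*Proof* Choose any increments $d_c$, $c\in V$, with sum zero. Put $\lambda^0=0$ and $r^0=\sum_cs_cd_c/T$. Then $r$ and $\lambda$ are periodic, so (3.4) gives $-\bar g\equiv Kv=\sum_cd_cP_{j(c)}$, where $j(c)$ is the block of $c$. On the other hand, (2.2) gives

$$-\bar g=\sum_cd_c\big(\Theta_{t_c}(s_c)+\beta_{t_c}\omega_ce_{j(c)}\big),\qquad\Theta_u(s)=\frac sT\sum_{t=1}^Ny_t\omega_t+\sum_{u<t\le N}(y_t-s)\omega_t.$$

Hence $\Theta_{t_c}(s_c)+\beta_{t_c}\omega_ce_{j(c)}-P_{j(c)}$ is, modulo $\mathbf 1$, independent of $c$. Subtract this constant vector from $\Theta_u$ to get $L_u$ for $0\le u\le N$, and extend by the recursion. Since $\Theta_N(s+T)\equiv\Theta_0(s)$, the identities hold for all $u$. □

These identities, Lemma 3.1(b), and the symmetry and definiteness of $K$ remain true if we retain only some of the blocks and delete the other coordinates. We shall retain three or five.

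Call block $j$ *active* at step $u$ if $\omega_{u,j}>0$, and let $R_u$ be the set of retained active blocks. Each block is active at least once per cycle. Put

$$\varphi^u_{pq}=(L_u)_p-(L_u)_q,\qquad[pq|j]=K_{pj}-K_{qj}=(P_p-P_q)_j.$$

The affine function $\varphi_{pq}$ changes only when $p$ or $q$ is active. From (3.6),

$$\begin{aligned}\varphi^u_{pq}(s_u)&=[pq|j]&&(j\in S_u,\ j\ne p,q),\\\varphi^u_{pq}(s_u)&=[pq|p]-\beta_u\omega_{u,p}&&(p\in S_u),\\\varphi^{u-1}_{pq}(s_u)&=[pq|p]&&(p\in S_u,\ q\notin R_u).\end{aligned}\tag{3.7}$$

If $i,j\in S_u$, then (3.6) also gives

$$P_i-P_j\equiv\beta_u\omega_{u,i}e_i-\beta_u\omega_{u,j}e_j.\tag{3.8}$$

When exactly three blocks are retained, put $\pi_j=(e_j-e_p)^{\mathsf T}K(e_j-e_q)$, where $p,q$ are the other two. Then $P_j\equiv O+\pi_je_j$ for some vector $O$, and $\pi_i+\pi_j>0$ for $i\ne j$. A step that contains at least two of the three blocks has $\beta_u\omega_{u,j}=\pi_j$ for each of those blocks, and $L_u(s_u)\equiv O$.

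**Lemma 3.6** *(a) Retain at least three blocks. Suppose that $P_i-P_j\equiv\pi_ie_i-\pi_je_j$ with $\pi_i\pi_j\ne0$, and let $c$ be the common value of $[ij|l]$ for $l\ne i,j$. Then no $\varphi^u_{ij}$ is identically $c$.*

*(b) Retain three blocks. If $\pi_1\pi_2\pi_3\ne0$, then no step contains two of them.*

*Proof* (a) Suppose that $\varphi_{ij}^{u-1}$ is identically $c$. By (3.7), step $u$ cannot contain exactly one of $i,j$, since $[ij|i]=c+\pi_i$ and $[ij|j]=c-\pi_j$.

If it contains both, then (3.8) gives $\beta_u\omega_{u,i}=\pi_i$ and $\beta_u\omega_{u,j}=\pi_j$. By (3.6), $\varphi_{ij}^{u-1}(s_u)=c+\pi_i-\pi_j$. So the two weights are equal, and $\varphi_{ij}$ is unchanged. By induction, no later step contains exactly one of $i,j$. This contradicts Lemma 3.1(b).

(b) Suppose that some step contains two of the blocks. Let $u$ be the first later step that contains exactly one of the three, say block $1$. Modulo $\mathbf 1$, the map $L_{u-1}$ takes both values $O$ and $O+\pi_1e_1$. Hence $\varphi^{u-1}_{23}$ is identically $[23|1]$, contrary to (a). □

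From now on we ignore steps with $R_u=\emptyset$ and denote a step by its active set.

**Theorem 3.1** *Let $m\ge3$ and $\tau_t\ge0$ for all $t$. If Algorithm 2.1 has no repetition, or if its penalty is constant, then it is not convergent.*

*Proof* By Lemma 3.1(a) and Remark 2.2, it suffices to treat methods without repetition. Suppose that such a method is convergent, and retain three blocks.

Consider a transition $R\to R'$ between consecutive steps $u<u'$. Put $\tau=s_{u'}-s_u\ge0$ and $n=n_u$. By (3.6),

$$\tau n\equiv\sum_{l\in R'}\pi_le_l-\begin{cases}(\pi_j-\beta_u\omega_{u,j})e_j,&R=\{j\},\\0,&|R|\ge2.\end{cases}\tag{3.9}$$

In the rest of this proof, subscripts on $n$ denote coordinates.

*Case 1: all $\pi_j>0$.* By Lemma 3.6(b), every transition has the form $\{j\}\to\{l\}$. For $p\ne j,l$, formula (3.9) gives $\tau(n_l-n_p)>0$, whether or not $j=l$. So the coordinate about to increase is never the smallest, and the minimum coordinate of $n$ never increases. But it increases by one in each cycle.

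*Case 2: $\pi_2\le0<\pi_1,\pi_3$, after relabelling.* Block $2$ can be active only alone. The possible steps are $\{1\},\{2\},\{3\}$ and $\{1,3\}$.

By (3.9), a transition from $\{1\}$ to a step containing $3$ requires $n_3>n_2$. A transition into $\{1\}$ from $\{1\}$, $\{2\}$ or $\{1,3\}$ requires $n_3\le n_2$, and the step $\{1\}$ changes neither number. So a transition from $\{1\}$ to a step containing $3$ is preceded by $\{3\}\to\{1\}$. The same holds with $1$ and $3$ exchanged. Going backwards, block $2$ would never be active. Hence neither kind of transition occurs.

Put $\Delta=n_1-n_3$. For the remaining transitions, (3.9) shows that:

* $\tau\Delta>0$ before a step $\{1\}$, which increases $\Delta$;
* $\tau\Delta<0$ before a step $\{3\}$, which decreases $\Delta$;
* $\tau\Delta=\pi_1-\pi_3$ before a step $\{1,3\}$, which changes $\Delta$ by a positive multiple of $\pi_1-\pi_3$.

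Every change therefore increases $|\Delta|$. Since $\Delta$ is periodic, it never changes. So only the steps $\{2\}$ and $\{1,3\}$ occur, and $\pi_1=\pi_3$. Now (3.9) gives $\tau\Delta=0$ at every transition, and $T>0$ gives $\Delta=0$. By (3.7), $\varphi_{13}$ is identically $[13|2]$, contrary to Lemma 3.6(a). □

**Theorem 3.2** *Let $m\ge5$. If Algorithm 2.1 has no repetition, then it is not convergent, whatever its sets $S_t$, penalties and multiplier steps.*

*Proof* Suppose that it is convergent, and retain five blocks. By Lemma 3.6(b), every active set has at most two elements, and different two-element active sets are disjoint. We call $s_u$ the *position* of step $u$. We need three facts.

(A) *If $j$ is active at $u$ and next at $u'$, and some block $h$ is inactive throughout $(u,u']$, then $s_u\ne s_{u'}$.*

Indeed, by (3.7) the function $\varphi^u_{jh}=\varphi_{jh}^{u'-1}$ takes different values at the two positions.

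(B) *Three consecutive steps never have the same position.*

If consecutive steps $u<u'$ have the same position, then (3.6) gives, for $j\in R_u$ and $l\in R_{u'}$,

$$P_j-P_l\equiv\beta_u\omega_{u,j}e_j+\beta_{u'}\sum_{h\in R_{u'}\setminus\{l\}}\omega_{u',h}e_h.\tag{3.10}$$

Suppose that three consecutive steps have the same position. If two of them overlapped, some block would be missing from all three, contrary to (A). So they are disjoint. Choose blocks $j,i,l$ from them, in this order. By (3.10), $(e_i-e_l)^{\mathsf T}(P_j-P_i)=0$ while $(e_j-e_i)^{\mathsf T}(P_i-P_l)<0$. This contradicts the symmetry of $K$.

For $q\ne p$, call $q$ a *leaf at the hub* $p$ if $P_q-P_p\equiv\pi e_q$ with $\pi\ne0$. By (A) and (3.10), if a step is followed by $\{l\}$ at the same position, then its active blocks are leaves at $l$.

(C) *No block is both a leaf and a hub.*

Let $q$ be a leaf at $p$, and $p$ a leaf at $o$. Clearly $o\ne q$. Then $(e_p-e_o)^{\mathsf T}(P_q-P_p)=0$ while $(e_q-e_p)^{\mathsf T}(P_p-P_o)\ne0$. This again contradicts symmetry.

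For a set $J$ of blocks, call a minimal string of consecutive steps in which every block of $J$ is active a *window*. We shall choose $J$ so that its blocks are only ever active alone. The first block $p$ and the last block $z$ of a window then occur only once in it, and the next occurrence of $p$ ends another window. By (C), it suffices to prove that *every window begins with a leaf and ends with a hub*.

Between the first and last steps of a window, $\varphi_{pz}$ does not change. If it is a constant function, (3.7) will show that $[pz|l]$ is the same for all $l\ne p$. Then $p$ is a leaf at $z$, because $K$ is definite on $Z$.

*Case 1: all active sets are singletons.* Let $J$ consist of all five blocks. If an inner block occurs twice in the window, then (A) and (3.7) show that $\varphi_{pz}$ is constant. All three inner blocks occur, so $p$ is a leaf at $z$.

Otherwise the window is $1,2,3,4,5$ after relabelling. We show that this is impossible. Let $t_j$ be the position of step $j+1$ minus that of step $j$. Let $w_j>0$ be the product of the penalty and the weight at step $j$. Put

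$$H_{ij}=(e_{i+1}-e_i)^{\mathsf T}K(e_{j+1}-e_j).$$

Let $\alpha_i$ and $\alpha_i'$ be the slopes of $\varphi_{i+1,i}$ before step $i$ and after step $i+1$. By (3.7),

$$H_{ij}=\alpha_it_j\ \ (j<i),\qquad H_{i,i+1}=\alpha'_it_{i+1}-w_{i+1},\qquad H_{ij}=\alpha_i't_j\ \ (j>i+1).$$

The symmetry of $H$ gives

$$\alpha_3t_1=\alpha_1't_3,\qquad\alpha_4t_1=\alpha_1't_4,\qquad\alpha_4t_2=\alpha_2't_4,\tag{3.11}$$

$$\alpha_i't_{i+1}-\alpha_{i+1}t_i=w_{i+1}>0\qquad(i=1,2,3).\tag{3.12}$$

* If $t_1=0$, then (3.12) with $i=1$ gives $\alpha_1'\ne0$. So $t_3=t_4=0$ by (3.11), which violates (3.12) with $i=3$.
* If $t_4=0$, then (3.12) with $i=3$ gives $\alpha_4\ne0$. So $t_1=0$, which has been excluded.
* If $t_1t_4\ne0$, then (3.11) gives $\alpha_3t_2=\alpha_2't_3$, which violates (3.12) with $i=2$.

*Case 2: $G=\{1,2\}$ is an active set.* By (3.8), $P_1-P_2\equiv\pi_1e_1-\pi_2e_2$ with $\pi_1,\pi_2>0$. Let $c=[12|l]$ for $l\notin G$. Call a step a *$G$-step* if it meets $G$.

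Between two successive $G$-steps, $\varphi_{12}$ is unchanged and equals $c$ at the position of every step. It is not identically $c$, by Lemma 3.6(a). So these steps share one position, and by (B) there are at most two of them.

There is no second active pair, say $\{3,4\}$. If there were, each neighbour of a step $\{5\}$ would miss one of the two pairs. It would then have the same position as $\{5\}$, contrary to (B).

Let $J=\{3,4,5\}$. Consider a window with first block $p$ and last block $z$, and let $o$ be the remaining block of $J$. The window contains a $G$-step, and $[pz|1]=[pz|2]$. So if $\varphi_{pz}$ is constant inside the window, then $p$ is a leaf at $z$.

Suppose that it is not constant. Then $o$ occurs once, by (A), and all $G$-steps of the window have the same position. In fact there is only one $G$-step. Two successive ones cannot overlap, by (A). If they were $\{1\}$ and then $\{2\}$, the function $\varphi_{2p}$ would take both values $[2p|1]$ and $[2p|2]$ at that position, and these differ by $\pi_2$. The reverse order is excluded in the same way. Call the single $G$-step $G^*$. Two orders remain.

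*The order $p,o,G^*,z$.* The steps $p$ and $o$ share a position, so $p$ is a leaf at $o$. After step $o$, the function $\varphi_{po}$ equals $[po|o]$ at the positions of $G^*$ and $z$, but not at that of $o$. So $G^*$ and $z$ share a position, and $z$ is a hub, as required.

*The order $p,G^*,o,z$.* The steps $o$ and $z$ share a position, so $o$ is a leaf at $z$. Before step $o$, the function $\varphi_{oz}$ equals $[oz|z]$ at the positions of $p$ and $G^*$, but not at that of $o$. So $p$ and $G^*$ share a position, and $\varphi_{12}$ equals $c$ there just before $G^*$. By (3.7), this excludes $G^*=\{1\}$ and $G^*=\{2\}$. Hence $G^*=G$. After this step, $\varphi_{12}$ equals $c$ at the positions of both $G^*$ and $o$, so they coincide. Now $G^*,o,z$ violate (B), and this order cannot occur. □

**Remark 3.1** Suppose that Definition 2.1 is also required when $g_a$ is only an $\epsilon_a$-subgradient of $\theta_i$ at $x_a$, with $\sum\epsilon_a<\infty$. Then both theorems hold without the assumption on repetition.

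That assumption enters only through Lemma 3.3, which now has a direct proof. Apply (3.3) to the given path alone, after lowering the affine function of each update $a\neq *$ by $M\kappa_{k_a}^2$. The origin is still a saddle point, $g_a$ is a $2M\kappa_{k_a}^2$-subgradient at $x_a$, and $\sum\kappa_k^2<\infty$.

## 4 Examples

The first example shows that five blocks cannot be replaced by four in Theorem 3.2. Here $A_i$ and $b$ are arbitrary.

**Example 4.1** Let $m=N=4$, $S_t=\{t\}$ and

$$(\beta_1,\dots,\beta_4)=(20,20,10,10),\qquad(\tau_1,\dots,\tau_4)=(2,17,-1,-17).$$

By Remark 2.1 this method has no repetition. We prove that it is convergent.

Fix a saddle point $(x^*,\lambda^*)$ and put

$$u_i=A_i(x_i-x_i^*),\qquad\Lambda=\lambda-\lambda^*,\qquad F_i=\theta_i(x_i)-\theta_i(x_i^*)-\langle\lambda^*,u_i\rangle\ge0.$$

For $n\in\mathbb R^4$ and a symmetric matrix $Q$, define

$$\Phi=11F_1+11F_2+F_3+F_4-\Big\langle\Lambda,\sum_jn_ju_j\Big\rangle+\frac12\|\Lambda\|^2+\frac12\sum_{j,l}Q_{jl}\langle u_j,u_l\rangle.$$

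It is finite after the first cycle. At the start of a cycle take $n=(10,12,19,18)$ and

$$Q=\begin{pmatrix}196&196&196&196\\196&218&232&230\\196&232&368&349\\196&230&349&342\end{pmatrix}.$$

The leading principal minors of $Q-nn^{\mathsf T}$ are $96$, $1328$, $8744$ and $83984$. So at these times $\Phi\ge c(\|u\|^2+\|\Lambda\|^2)$ for some $c>0$.

With the numbers $\rho_i,\rho_i'$ of the table below, change $(n,Q)$ as follows.

* In S1 of step $i$, add $e_i$ to $n$, and add $\beta_i(e_i\mathbf 1^{\mathsf T}+\mathbf 1e_i^{\mathsf T})+(\rho_i'-\rho_i)\mathbf 1\mathbf 1^{\mathsf T}$ to $Q$.
* In S2, add $-\tau_i(n\mathbf 1^{\mathsf T}+\mathbf 1n^{\mathsf T})+\tau_i^2\mathbf 1\mathbf 1^{\mathsf T}$ to $Q$, and then subtract $\tau_i\mathbf 1$ from $n$.

Substitution shows that S2 leaves $\Phi$ unchanged. The total change of $Q$ in step $i$ is $h_i\mathbf 1^{\mathsf T}+\mathbf 1h_i^{\mathsf T}$.

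| $i$ | $n$ before step $i$ | $\rho_i$ | $\rho_i'$ | $h_i$ |
|---|---|---|---|---|
| 1 | $(10,12,19,18)$ | $196$ | $195$ | $(-0.5,-22.5,-36.5,-34.5)$ |
| 2 | $(9,10,17,16)$ | $173$ | $168$ | $(-11,-25,-147,-130)$ |
| 3 | $(-8,-6,0,-1)$ | $1$ | $-1$ | $(-8.5,-6.5,10.5,-1.5)$ |
| 4 | $(-7,-5,2,0)$ | $10$ | $-1$ | $(20,54,173,166)$ |

The $h_i$ sum to zero, and $(n,Q)$ returns to its initial value after each cycle. Before step $i$ we have $Qe_i=\rho_i\mathbf 1$ and $n_i\ge0$, and the coefficient of $F_i$ in $\Phi$ is $n_i+1$.

Mark the values after S1 by $+$, and put $g=\Lambda-\beta_ir^+$. Optimality gives

$$F_i^+\le\langle g,u_i^+\rangle,\qquad F_i^+-F_i\le\langle g,r^+-r\rangle.$$

Add the first inequality to $n_i$ times the second, and use $F_i\ge0$. With $w_i=\beta_in_i$, this yields

$$\Phi^+-\Phi\le-\tfrac12\Big(\rho_i\|r\|^2-2w_i\langle r,r^+\rangle+(2w_i-\rho_i')\|r^+\|^2\Big).$$

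Here $w=(200,200,0,0)$. All four quadratic forms are positive definite; for the first two, $196\cdot205>200^2$ and $173\cdot232>200^2$. Hence the iterates are bounded and $\sum\|r^t\|^2<\infty$. The increment of the updated block is $r^t-r^{t-1}$, so it also tends to zero.

Fixing the fourth block gives a convergent three-block method. For two blocks we have the classical ADMM [2]. Together with Section 3, this proves the main result.

**Theorem 4.1** *A convergent method of the form of Algorithm 2.1 without repetition exists if and only if $m\le4$. One with all $\tau_t\ge0$ exists if and only if $m\le2$.*

**Example 4.2** Take the symmetric Gauss–Seidel order $1,2,3,2$, with $\beta=1$ and one multiplier step $\tau>0$ at the end of the cycle. The increments $1,1,-1,-1$, with $r^0=0$ and $\lambda=1$, give a path with $g=(0,-1,0,1)$ and drift $(1,0,-1)$.

Block $2$ only oscillates and the other two blocks have zero gradient, yet those two drift. This violates Lemma 3.4. So the restriction on the twice-updated block in [10, 11] cannot simply be dropped in Hilbert space, however small $\tau$ is.

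**Example 4.3** The predictor of [5] has the pattern $S_1=\{1,2\}$, $S_2=\{3\}$. On the general problem (1.1) it violates Lemma 3.1(b) for all parameters. By Theorem 3.1, further sweeps, other groupings and further nonnegative multiplier steps cannot repair it at a constant penalty. This statement concerns general constraints, not the particular Tikhonov problem of [5].

## 5 Conclusions

For periodic methods without repetition, the arrangement of parallel steps, alternating steps and multiplier updates can replace a correction step for at most four blocks, if the method is to converge on all convex problems in Hilbert spaces. Beyond two blocks it can do so only with a negative multiplier step.

Three questions remain open.

* Can the counterexamples always be taken finite-dimensional?
* Can the assumption on repetition be removed for exact methods with varying penalties or negative steps?
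* What happens when the blocks of one parallel step use different penalties?
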